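\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\T}{\mathcal{T}}
\DeclareMathOperator{\bic}{biconv}

\begin{document}

\begin{frontmatter}
\title{Classification results on biconvex hulls of finite sets and on sets of equilibrium payoffs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We first determine all the slices of the biconvex hulls of finite sets. They are the biconvex hulls of the bounded sets whose coordinates lie in a finitely generated field. Next, we solve the same problem for the bimartingale hulls of Aumann and Hart. Here the slices are exactly the bounded analytic sets which are stable under almost surely finite bimartingales. In each dimension, one finite set of rational points produces all of them; in particular, the hull of a finite set need not be Borel. Finally, we apply these results to equilibrium problems. We characterize the constraint correspondences generated by finitely many points, and we prove that a subset of the plane is the set of equilibrium payoffs of a finite two-person game with long cheap talk if and only if it is non-empty, bounded, convex and analytic.
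\end{abstract}
\end{frontmatter}

\section{Introduction}

Biconvexity is the form of convexity which remains when two agents control separate variables and move one at a time. It describes the equilibria of repeated games with incomplete information \cite{hart} and of games preceded by an unlimited conversation \cite{ah03}, and it is widely used in optimization \cite{gor}. Its foundations are due to Aumann and Hart \cite{ah86}, who attached three hulls to a set $S$: the biconvex hull $\bic S$ and two larger hulls $S^{\#}\subset S^{*}$, defined by martingales.

Patriche \cite{pat} proposed to use biconvexity instead of continuity in existence theorems for strong vector quasi-equilibrium problems. Her domain is the biconvex hull of a finite set, and her argument treats it like a simplex, applying Brouwer's theorem on it. This step is not valid in general (Example~\ref{ex:hex}), but it raises a basic question: \emph{what regularity does a biconvex set gain from being generated by finitely many points?} The question also concerns finite games, whose equilibrium payoffs are obtained from finite data by a hull operation.

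The structure theorems known for related hulls say that they are tame. Matou\v{s}ek and Plech\'a\v{c} \cite{mp} described the functional separately convex hull of a finite set by means of a finite grid. The cases of $\R^2\times\R$ and of triangular matrices are treated in \cite{ang} and \cite{mr}. Basu, Khorasgani, Maji and Nguyen \cite{basu} proved that lamination hulls of finite sets are semialgebraic for a particular family of direction cones. For games, Lehrer, Solan and Viossat \cite{lsv} showed that the sets of Nash equilibrium payoffs of bimatrix games are exactly the non-empty finite unions of closed rectangles, and that the sets of correlated equilibrium payoffs are exactly the convex polygons. We know of no earlier characterization of either kind for the Aumann--Hart hulls or for long cheap talk.

In this paper, we answer the question by finding all the sets which occur as slices of each of the three hulls. For $\bic S$, apart from boundedness and biconvexity, there is only an arithmetical restriction (Theorem~\ref{th:bic}). For $S^{\#}$ and $S^{*}$, finite generation gives no regularity beyond analyticity (Theorem~\ref{th:star}). We then characterize the sets of equilibrium payoffs of finite games with long cheap talk (Theorem~\ref{th:game}). Up to the normalization of payoffs, a single game produces all of them as its prior varies.

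Several ingredients have predecessors. The splittings of Section 3 extend the cyclic four-point example of \cite{ah86}. Storing a program in the digits of a real number, and reading it with affine maps, is a device of analog computation \cite{kcg,ss}. Lemma~\ref{lem:cond} is a form of Doob's conditioning. Lemma~\ref{lem:chain} is in the spirit of the examples of \cite{ah86} and of staircase laminates \cite{far}. The form of the statements was suggested by the embedding of countable groups in finitely generated ones \cite{hnn}.

The rest of the paper has four sections. Section 2 collects definitions and elementary facts. Section 3 constructs finite sets whose hulls carry out prescribed affine operations. The slices are classified in Section 4. Section 5 deals with constraint correspondences and with equilibrium payoffs.

\section{Preliminaries and notation}

All vector spaces are real and finite-dimensional, and $\R^0$ is a point. A set $B\subset\X\times\Y$ is \emph{biconvex} if all its \emph{sections} $B_x=\{y:(x,y)\in B\}$ and $B^y=\{x:(x,y)\in B\}$ are convex. The smallest biconvex set containing $K$ is denoted by $\bic K$ or by $K^b$. A \emph{slice} of $B$ is a set
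\[
\{(x,y)\in\R^m\times\R^n:(\iota(x),\iota'(y))\in B\},
\]
where $\iota:\R^m\to\X$ and $\iota':\R^n\to\Y$ are injective affine maps. We assume $m+n\geq1$. A \emph{box} is a product $P\times Q$ of two compact convex polytopes; it is the biconvex hull of its vertices.

A set is \emph{analytic} if it is empty or a continuous image of $\mathbb{N}^{\mathbb{N}}$. Borel sets are analytic, continuous images and preimages of analytic sets are analytic, and every uncountable Polish space contains an analytic set which is not Borel \cite[Section 14]{kec}.

A \emph{bimartingale} is a bounded martingale $z_t=(x_t,y_t)$, $t\geq0$, with respect to finite fields $\mathcal F_t$, such that $z_0$ is constant and, on each atom of $\mathcal F_t$, either $x_{t+1}\equiv x_t$ or $y_{t+1}\equiv y_t$. Atoms of probability zero are discarded. By inserting idle steps, one can make the coordinates move alternately, as in \cite{ah86}. For a bounded set $K$, we define three sets of starting points of bimartingales:
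\begin{itemize}
\item $K^{(t)}$, by requiring that $z_t\in K$ almost surely;
\item $K^{\#}$, by requiring that, almost surely, $z_t\in K$ for some $t$;
\item $K^{*}$, by requiring that $\lim z_t\in K$ almost surely.
\end{itemize}
Such a bimartingale is called a \emph{witness}. In the first two cases, it is always stopped at its first visit to $K$. All the values of a witness belong to the corresponding hull. We have \cite{ah86}
\[
K^b=\bigcup_tK^{(t)}\subset K^{\#}\subset K^*\subset\overline{\mathrm{co}}\,K .
\]

\begin{lemma}\label{lem:basic}
Let $K$ be bounded.

i) If $\Phi$ is affine in each variable and $(z_t)$ is a bimartingale, then $\Phi(z_t)$ is a martingale. Hence, if $\Phi$ vanishes on $K$, it vanishes on $K^*$.

ii) $(K^{\#})^{\#}=K^{\#}$ and $(K^*)^{\#}=K^*$.

iii) Let $a,a'$ be affine maps with $a(x)=a'(y)$ on $K$. Then each hull of $K$ is the union of the corresponding hulls of the sets $K\cap\{a(x)=c\}$.

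iv) If $K=\{x\}\times C$ with $C$ convex, then $K^{\#}=K$.

v) If $K$ is closed, then $K^{\#}$ and $K^*$ are analytic.
\end{lemma}

\begin{proof}
i) On each atom, one variable is fixed and $\Phi$ is affine in the other.

ii) When the first bimartingale stops, we continue with a witness for the point it has reached.

iii) By i), $a(x_t)=a'(y_t)$ along a witness. One of the two sides is unchanged at each step, so their common value is constant.

iv) The mean of a bounded random vector with values in $C$ belongs to $C$. Indeed, if the mean is not in the relative interior, the vector lies almost surely in a proper supporting hyperplane, and we use induction on the dimension.

v) We code a bimartingale by giving a probability and a point to each finite sequence of integers. The codes form a Polish space. Finite branching, boundedness, the martingale identities and the rule on the coordinates are Borel conditions. So are $\mathbb E\,\mathrm{dist}(z_t,K)\to0$, which defines $K^*$, and $\mathbb P(z_0,\dots,z_t\notin K)\to0$, which defines $K^{\#}$. The starting point depends continuously on the code.
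\end{proof}

The next lemma allows us to discard a part of a bimartingale.

\begin{lemma}\label{lem:cond}
Let $K\subset\R^m\times\R^n$ be bounded and let $c,c'>0$. Let $(\xi_t,\eta_t)$ be a bimartingale in $\R^{1+m}\times\R^{1+n}$ starting at $((1,x),(1,y))$. Suppose that, on an event $G$, its limit has the form $(c(1,x'),c'(1,y'))$ with $(x',y')\in K$, and that $\xi_\infty=0$ or $\eta_\infty=0$ outside $G$. Then $(x,y)\in K^*$.

If, on $G$, the limit is attained after an almost surely finite (respectively, a bounded) number of steps, then $(x,y)\in K^{\#}$ (respectively, $(x,y)\in K^b$).
\end{lemma}

\begin{proof}
Write $\xi_t=(\alpha_t,\xi'_t)$ and $\eta_t=(\beta_t,\eta'_t)$. Since $\xi_t\otimes\eta_t$ is a bounded martingale,
\[
(\alpha_t\beta_t,\ \beta_t\xi'_t,\ \alpha_t\eta'_t)=cc'\,\mathbb E\big[1_G\,(1,x',y')\mid\mathcal F_t\big].
\]
Thus $\mathbb P(G)>0$. Under $\mathbb P(\cdot\mid G)$, we have $\alpha_t\beta_t>0$, and the conditional expectation of $(x',y')$ given $\mathcal F_t$ is $(\xi'_t/\alpha_t,\eta'_t/\beta_t)$. This bounded martingale starts at $(x,y)$. Its first coordinate is a function of $\xi_t$ and its second coordinate is a function of $\eta_t$, so it is a bimartingale. It is the required witness in all three cases.
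\end{proof}

\section{Finite generating sets for networks of affine maps}

We introduce a model in which affine maps, linear constraints and alternatives can be combined, and we realize it inside the hulls of a finite set.

\begin{definition}
A \emph{network} is a finite directed graph, possibly with loops and multiple arcs, together with the following data. Each node $i$ has a box $\Gamma_i=P_i\times Q_i\subset\R^{m_i}\times\R^{n_i}$. Each arc $e:i\to j$ has a product of affine maps
\[
\varphi_e=f_e\times g_e:\R^{m_j}\times\R^{n_j}\to\R^{m_i}\times\R^{n_i}.
\]
Some nodes without outgoing arcs may be declared \emph{terminal}. The network is \emph{rational} if its polytopes and maps are rational.

A \emph{run} from $z_0$ is a path $i_0\xrightarrow{e_0}i_1\xrightarrow{e_1}\cdots$ together with points $z_t\in\Gamma_{i_t}$ such that $z_t=\varphi_{e_t}(z_{t+1})$.
\end{definition}

\begin{theorem}\label{th:net}
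For each network there exist a finite set $S\subset\X\times\Y$ and injective rational affine maps $J_i(x,y)=([i,x],[i,y])$ from $\R^{m_i}\times\R^{n_i}$ to $\X\times\Y$ such that the sets
\[
H_i^h=J_i^{-1}(S^h)\quad(h\in\{b,\#,*\}),\qquad H_i^{(t)}=\bic J_i^{-1}(S^{(t)})
\]
have the following properties.

i) If $e:i\to j$, then $\Gamma_i\cap\varphi_e(\Gamma_j\cap H_j^h)\subset H_i^h$.

ii) If there is an infinite run from $z$ at the node $i$, then $z\in H_i^{\#}$.

iii) If $i$ is terminal, then $H_i^b=\Gamma_i$. Otherwise, $H_i^{(0)}=\emptyset$ and
\[
H_i^{(t)}\subset\Gamma_i\cap\bic\bigcup_{e:i\to j}\varphi_e(H_j^{(t-1)})\qquad(t\geq1).
\]

iv) If there are no terminal nodes and $h\in\{\#,*\}$, then
\[
H_i^h\subset\Gamma_i\cap\Big(\bigcup_{e:i\to j}\varphi_e(H_j^h)\Big)^{\#}.
\]

v) If no arc enters $i$, then every point of $S^*$ with first coordinate $[i,x]$ has the form $J_i(x,y)$.

If the network is rational, then $S$ consists of rational points.
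\end{theorem}

\begin{proof}
We replace each arc $e:i\to j$ by a path of five arcs. The first carries $\varphi_e$, the others carry the identity, and the new nodes receive the box $\Gamma_j$. The assertions for the new network imply those for the old one, because the sets $H_j^{(t)}$ are biconvex and increase with $t$, while $H_j^{\#}$ and $H_j^*$ are unchanged by the operation $\#$. We may therefore assume that the underlying undirected multigraph has no cycle of length at most four.

\emph{Step 1. The set $S$.} Let $\X=\bigoplus_i\R^{1+m_i}$ and $\Y=\bigoplus_i\R^{1+n_i}$. The vector $[i,x]\in\X$ has the block $i$ equal to $(1,x)$ and the other blocks equal to zero; $[i,y]\in\Y$ is defined in the same way. For each arc $e:i\to j$, consider the boxes
\begin{gather}
\{2[i,f_ex]-[j,x]:x\in P_j,\ f_ex\in P_i\}\times\{[i,y]:y\in Q_i\},\label{E1}\\
\{[j,x]:x\in P_j\}\times\{2[i,g_ey]-[j,y]:y\in Q_j\}.\label{E2}
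\end{gather}
Their vertices are called \emph{exits}. The vertices of $J_i(\Gamma_i)$, for $i$ terminal, are called \emph{seeds}. The set $S$ consists of the exits and the seeds, so all these boxes lie in $S^b$.

Let $(x,y)\in\Gamma_j$ and $\varphi_e(x,y)\in\Gamma_i$. Then $J_i(\varphi_e(x,y))$ is the midpoint of $([j,x],[i,g_ey])$ and a point of \eqref{E1} with the same second coordinate. In turn, $([j,x],[i,g_ey])$ is the midpoint of $J_j(x,y)$ and a point of \eqref{E2} with the same first coordinate. This proves i). Along an infinite run, these splittings form a bimartingale which enters $S^b$ with probability at least $1/2$ at each step. This proves ii).

\emph{Step 2. Supports.} Let $i'$ denote the block $i$ of $\X$, and $i''$ the block $i$ of $\Y$. We form a bipartite directed graph on the blocks, with an arc $i'\to i''$ for each node $i$ and an arc $i''\to j'$ for each arc $i\to j$. It has no undirected cycle of length two or four, since contracting the arcs $i'\to i''$ in such a cycle would give a forbidden cycle of the network. In particular, two blocks have at most one common neighbour.

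The \emph{support} of $z\in\X\times\Y$ is the set of blocks $u$ with $z_u\neq0$. The \emph{mass} $\mu_u(z)$ is the first coordinate of $z_u$. An exit is supported on a path $w\to u\to v$, with masses $2,1,-1$; we call $u$ its \emph{centre}. A seed is supported on one arc.

On $S$, the masses on each side add up to $1$, and $z_u\otimes z_v=0$ whenever $u,v$ are non-adjacent blocks on opposite sides. By Lemma~\ref{lem:basic} i), the same holds on $S^*$. This proves v), since $i''$ is then the only neighbour of $i'$.

Let $R_u$ be the set of points of $S^*$ whose support on the side of $u$ is $\{u\}$. A point of $S^*$ supported on one arc is called an \emph{arc point}; both of its masses are $1$. Let $z\in R_u$ be a point which is not an arc point. Its support contains two neighbours of $u$, and $u$ is their only common neighbour. Hence every point of $S^*$ which shares a coordinate with $z$ belongs to $R_u$.

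Consequently, a witness starting in $R_u$ stays there at least until it meets an arc point. If it stays forever, its limit is an exit with centre $u$ or a seed in $R_u$. Thus every point of $R_u$ is the mean of a bounded random point which is either an arc point in $R_u$ or an exit with centre $u$. We obtain:

\smallskip
(A) \emph{If $w\to u$, then $\mu_w\geq0$ on $R_u$. If all these masses vanish at $z\in R_u$, then $z$ is a mean of arc points on arcs leaving $u$.}
\smallskip

\emph{Step 3. A witness never moves backwards.} Suppose that a witness is at an arc point $z$ on $w\to u$. We claim that all its possible next values lie in $R_u$. This is clear if the coordinate on the side of $u$ is kept fixed. Otherwise, the next values lie in $R_w$. Their masses at the predecessors of $w$ are non-negative and have mean zero, so they vanish. By (A), each next value is a mean of arc points on arcs leaving $w$. Its mass at a successor $v\neq u$ of $w$ is the probability given to the arc $w\to v$. These masses are also non-negative with mean zero. Hence each next value is supported on $w\to u$, and the claim follows.

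Now let a witness start at an arc point on $w\to u$, and let $\sigma$ be the first time at which it is at an arc point on an arc leaving $u$. By the claim and by Step 2, it stays in $R_u$ up to the time $\sigma$. Until then, its mass at any other predecessor of $u$ is a non-negative martingale starting at zero, so it vanishes. Therefore:

\smallskip
(B) \emph{Almost surely on $\{\sigma=\infty\}$, the limit is an exit supported on a path $w\to u\to v$, or a seed in $R_u$.}
\smallskip

\emph{Step 4. Proof of iii) and iv).} Consider a witness starting at $J_i(x,y)$, which is an arc point on $i'\to i''$. If $i$ is terminal, no arc leaves $i''$. By (B), the limit is a seed of $i$, so $(x,y)\in\Gamma_i$.

Let $i$ be non-terminal. Then $J_i(x,y)\notin S$. We apply (B) to $i'\to i''$ and stop at $\sigma$. The final value of the martingale $z_{i'}\otimes z_{i''}$ is $0$ if $\sigma<\infty$, and it is $2(1,p)\otimes(1,q)$ with $(p,q)\in\Gamma_i$ otherwise. Its initial value is $(1,x)\otimes(1,y)$. Hence $(x,y)\in\Gamma_i$.

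If $\sigma<\infty$, we apply (B) again, to the arc $i''\to j'$ which has been reached. The only arc leaving $j'$ is $j'\to j''$. In iv) there are no seeds, and in iii) the limit is attained in finite time. In both cases, almost surely, either the witness reaches a point $J_j(x',y')$ for some arc $e:i\to j$, where we stop it, or it converges to an exit \eqref{E1} or \eqref{E2} of an arc leaving $i$. At a stopping point, $(x',y')$ belongs to $H_j^{(t-1)}$ in iii) and to $H_j^h$ in iv).

Let $\hat f_e$ be the linear map with $\hat f_e(1,x)=(1,f_ex)$, and define $\hat g_e$ similarly. We apply to the stopped witness the linear maps
\[
\xi=z_{i'}+2\sum_{e:i\to j}\hat f_ez_{j'},\qquad \eta=z_{i''}+2\sum_{e:i\to j}\hat g_ez_{j''}.
\]
The result is a bimartingale starting at $((1,x),(1,y))$. We have $\xi=0$ at the exits \eqref{E1} and $\eta=0$ at the exits \eqref{E2} of the arcs leaving $i$. At $J_j(x',y')$, its value is $(2(1,f_ex'),2(1,g_ey'))$. Lemma~\ref{lem:cond} gives the remaining inclusions.
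\end{proof}

We will use the following consequence. Suppose that $e:i\to j$ is the only arc leaving $i$, and that $\varphi_e(\Gamma_j)\subset\Gamma_i$ or $\varphi_e$ is the identity. Then
\begin{equation}\label{eq:one}
H_i^b=\Gamma_i\cap\big(\varphi_e(H_j^b)\big)^b,\qquad H_i^h=\Gamma_i\cap\big(\varphi_e(H_j^h)\big)^{\#}\quad(h\in\{\#,*\}),
\end{equation}
the second equality being valid when there are no terminal nodes.

A set $H\subset\R^{1+m}\times\R^{1+n}$ is called \emph{layered} if all its points have the form $((\theta,x),(\theta,y))$. Its \emph{layer} at $\theta$ is the set $H(\theta)$ of the corresponding pairs $(x,y)$. By Lemma~\ref{lem:basic} iii), the hulls of a layered set are computed layer by layer.

\begin{theorem}\label{th:prog}
Let $I=[-1,1]^m\times[-1,1]^n$.

a) There is a rational network without terminal nodes, with a node $o$ which no arc enters, such that $H_o^{\#}$ and $H_o^*$ are layered and, for each compact $K\subset I$, there is $\theta$ with
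\[
H_o^{\#}(\theta)=H_o^*(\theta)=K^{\#}.
\]
These properties of $H_o^{\#}$ and $H_o^*$ persist if we add non-terminal nodes and arcs leaving them.

b) Let $\F\subset\R$ be a finitely generated field and let $K\subset I\cap\F^{m+n}$. There are a network, a node $o$ which no arc enters, and a number $\theta$ such that
\[
H_o^b=\{((\theta,x),(\theta,y)):(x,y)\in K^b\}.
\]
\end{theorem}

\begin{proof}
Put $k=m+n$ and $\F=\mathbb Q(\tau_1,\dots,\tau_r)$, with $r=0$ in case a). A \emph{condition} on $z\in\R^k$ is an inequality $z_a\geq c$ or $z_a\leq c$ with $c\in\F$, and a \emph{clause} is a finite list of conditions.

In case a), $\R^k\setminus K$ is a countable union of open rational rectangles. So there is a sequence of clauses such that $z\in K$ if and only if \emph{every clause contains a true condition}. In case b), $K$ is countable. So there is a sequence of clauses such that $z\in K$ if and only if \emph{some clause contains only true conditions}.

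\emph{Step 1. Coding the clauses by one number.} We use a register $w=(w_0,\dots,w_{k+1})$, initially equal to $(0,1,z)$ with $z\in I$. For $a\neq a'$, let $E_{aa'}(c)$ be the matrix which adds $cw_{a'}$ to $w_a$. The finite alphabet $\Sigma$ consists of the scalar matrices $2$ and $\frac12$, the matrices $E_{aa'}(\pm1)$ and $E_{aa'}(\pm\tau_\nu)$, and two further letters, \textsf{test} and \textsf{end}.

We have $E_{aa'}(c+c')=E_{aa'}(c)E_{aa'}(c')$. Moreover, $E_{aa'}(cc')$ is the commutator of $E_{aa''}(c)$ and $E_{a''a'}(c')$ for any third index $a''$. Hence each $E_{aa'}(c)$ with $c\in\mathbb Z[\tau_1,\dots,\tau_r]$ is a product of letters.

A condition can be written as $c_1+c_2z_a\geq0$, with $c_1,c_2$ in this ring. We attach to it the word which multiplies $w$ by $\frac12$ a number $M$ of times, then applies $E_{01}(c_1)E_{0,a+1}(c_2)$ letter by letter, then has the letter \textsf{test}, and finally undoes all these matrices in reverse order. For $M$ large, the register stays in $[-1,1]^{k+2}$ for every $z\in I$. At the letter \textsf{test}, we have $w_0\geq0$ exactly when the condition is true.

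We concatenate these words, writing \textsf{end} after each clause, and obtain an infinite word $s_1s_2\dots$ We give the letters distinct odd digits $d(s)<B=2|\Sigma|+1$ and put $\theta_K=\sum_t d(s_t)B^{-t}$.

\emph{Step 2. A graph which reads the number.} Its states are the pairs $v=(\theta,w)$. Its nodes are \textsf{start}, $0$, $1$, $\mathsf{check}_0$, $\mathsf{check}_1$ and, in case b), a terminal node. Each node $i$ has the polytope $G_i=[0,1]\times[-1,1]^{k+2}$, with these additional constraints: $w_0\geq0$ at the check nodes; $w_0=0$ and $w_1=1$ at \textsf{start}; and, in case b) only, $\theta=\theta_K$ at \textsf{start}.

Each arc $e$ acts on the state by an invertible affine map $M_e$. An arc which \emph{reads} the letter $s$ replaces $\theta$ by $B\theta-d(s)$ and, if $s$ is a matrix, replaces $w$ by $sw$. The other arcs act as the identity. For $\varepsilon\in\{0,1\}$, the arcs are:
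\begin{itemize}
\item an identity arc from \textsf{start} to $0$;
\item for each matrix in $\Sigma$, a loop at $\varepsilon$ reading it;
\item a \emph{claim}: an arc from $\varepsilon$ to $\mathsf{check}_\varepsilon$ reading \textsf{test}, followed by an identity arc to $1$ in case a) and to $\varepsilon$ in case b);
\item a \emph{pass}: an arc reading \textsf{test}, from $\varepsilon$ to $\varepsilon$ in case a) and from $\varepsilon$ to $1$ in case b);
\item an arc from $1$ to $0$ reading \textsf{end} and, in case b), an arc from $0$ to the terminal node reading \textsf{end}.
\end{itemize}
A path is \emph{successful for $v$} if the successive images of $v$ lie in the polytopes of the nodes visited, and the path is infinite in case a), or ends at the terminal node in case b).

The intervals $[d(s)/B,(d(s)+1)/B]$ are disjoint. So a successful path reads the digits of $\theta$ in order, and an infinite one determines $\theta$. Let $\theta=\theta_K$. Each condition may be passed, and it may be claimed exactly when it is true. In case a), a clause can be ended only after a claim. In case b), the terminal node is reached at the end of a clause without passes. Hence $(\theta_K,0,1,z)$ has a successful path from \textsf{start} if and only if $z\in K$. Since each condition involves a single coordinate, we also have:

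\smallskip
(C) \emph{For $\theta=\theta_K$, if the same path is successful for $z=(x,y)$ and for $z'=(x',y')$, then $(x,y')\in K$.}
\smallskip

\emph{Step 3. The network.} We number the arcs $e=1,\dots,N$ and add a coordinate $\rho$, which records the path. Put $P_i=Q_i=G_i\times[0,1]$, with $\{0\}$ instead of $[0,1]$ at the terminal node, and
\[
f_e(v,\rho)=g_e(v,\rho)=\Big(M_e^{-1}v,\ \frac{\rho+2e-1}{2N+1}\Big).
\]
We add the node $o$, with the box $([0,1]\times[-1,1]^m)\times([0,1]\times[-1,1]^n)$, and an arc from $o$ to \textsf{start}. Its map $\pi$ sends $(\theta,w_0,w_1,x,y,\rho)$ to $(\theta,x)$ on the first factor and to $(\theta,y)$ on the second. We write $H_i$ for $H_i^{\#}$ or $H_i^*$ in case a), and for $H_i^b$ in case b).

If $v$ has a successful path from $i$, let $\rho$ be the number whose digits in base $2N+1$ are the numbers $2e-1$ along this path. Then $((v,\rho),(v,\rho))\in H_i$, by Theorem~\ref{th:net} i)--iii).

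Conversely, let $\delta\leq1$ be the supremum of $|\rho-\rho'|$ over all $((v,\rho),(v',\rho'))\in H_i$ and all nodes $i$ of Step 2 (with $\sup\emptyset=0$). By Theorem~\ref{th:net} iii) and iv), $\delta\leq\delta/(2N+1)$, so $\delta=0$. The sets $\varphi_e(H_j)$ occupy disjoint ranges of $\rho$ for distinct arcs. By Lemma~\ref{lem:basic} iii), the hull of their union is the union of their hulls. Since the maps $\varphi_e$ are invertible, Theorem~\ref{th:net} gives
\[
H_i\subset\Gamma_i\cap\bigcup_{e:i\to j}\varphi_e(H_j)\ \text{ in a)},\qquad
H_i^{(t)}\subset\Gamma_i\cap\bigcup_{e:i\to j}\varphi_e(H_j^{(t-1)})\ \text{ in b)},
\]
for each non-terminal node $i$ of Step 2. We iterate these inclusions. In case b), the iteration must end at the terminal node, because $t$ decreases. Thus, for each point $((v,\rho),(v',\rho'))$ of $H_i$, one path is successful for both $v$ and $v'$.

It follows that $\pi(H_{\mathsf{start}})$ is layered and, by (C), that its layer at $\theta_K$ is $K$. In case b), it has no other layer. The conclusion follows from \eqref{eq:one}. The argument uses only the arcs leaving the nodes constructed here, which justifies the last sentence of a).
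\end{proof}

\section{Slices of the hulls of finite sets}

\subsection{Slices of biconvex hulls}

Our first classification concerns the domains used in \cite{pat}.

\begin{theorem}\label{th:bic}
For $H\subset\R^m\times\R^n$, the following assertions are equivalent:

i) $H$ is a slice of the biconvex hull of a finite set;

ii) $H=\bic K$ for a bounded set $K$ whose coordinates lie in a finitely generated subfield of $\R$.
\end{theorem}

\begin{proof}
Assume ii). After a rational dilation, $K\subset[-1,1]^{m+n}$, and i) follows from Theorem~\ref{th:prog} b).

Let $H$ be a slice of $\bic S$, with $S$ finite. It is bounded and biconvex. Let $\F$ be generated by the coordinates of $S$ and the coefficients of $\iota,\iota'$. Consider the boxes which lie in $\bic S$ and have their vertices over $\F$. If $P\times Q$ and $P'\times Q'$ are such boxes, then so are $(P\cap P')\times\mathrm{co}(Q\cup Q')$ and $\mathrm{co}(P\cup P')\times(Q\cap Q')$. Hence the union of all these boxes is biconvex. It contains $S$, so it equals $\bic S$. The preimages of these boxes under $\iota\times\iota'$ are boxes with vertices over $\F$. Therefore, $H=\bic(H\cap\F^{m+n})$.
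\end{proof}

\begin{remark}
Take $m=0$ and use Theorem~\ref{th:net} v). Up to affine isomorphism, the sections of the biconvex hulls of finite sets are the convex hulls of bounded sets with coordinates in a finitely generated field. Every bounded open convex set occurs, since it is the convex hull of its rational points. The closed disc does not occur, since it has uncountably many extreme points. In particular, the semialgebraicity theorem of \cite{basu} has no analogue for biconvexity in arbitrary dimensions.
\end{remark}

\subsection{Slices of bimartingale hulls}

To pass from compact sets to analytic sets, we need a compact family of sets whose hulls detect whether a binary sequence contains infinitely many ones. Let $\Omega$ be the compact space of binary sequences $\omega=(\omega_j)_{j\geq1}$, and let $\Omega_\infty$ consist of those with infinitely many ones.

\begin{lemma}\label{lem:chain}
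There are sets $D_\omega\subset[-1,1]^3\times[-1,1]^3$ containing $0$, and a rational point $q$ of this cube, such that:

i) the set $\{(\omega,z):z\in D_\omega\}$ is compact;

ii) $q\in D_\omega^{\#}$ if and only if $\omega\in\Omega_\infty$;

iii) for each $\omega$, some bimartingale starting at $q$ almost surely visits $D_\omega$ or converges to $0$.
\end{lemma}

\begin{proof}
Let $\gamma(s)=(s,s^2,s^3)$. With the convention $x_0=y_0=1$, define $Z\subset\R^3\times\R^3$ by the four equations
\[
x_{a+2}\,y_{c}-\tfrac{17}{4}\,x_{a+1}\,y_{c+1}+x_a\,y_{c+2}=0,\qquad a,c\in\{0,1\}.
\]
They are affine in each variable, the system is symmetric in $x$ and $y$, and $0\in Z$.

If $x=\gamma(s)$, the equations express $y_2$ and $y_3$ as affine functions of $y_1$. Thus $Z_x$ is a line $\ell(s)$. It meets the curve $\gamma$ exactly at $\gamma(4s)$ and $\gamma(s/4)$. If $x$ is not on the curve, the vectors $(1,x_1,x_2)$ and $(x_1,x_2,x_3)$ are independent. The equations then confine $(1,y_1,y_2)$ and $(y_1,y_2,y_3)$ to a one-dimensional space determined by $x$, so $Z_x$ has at most one point.

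For $j\in\mathbb Z$, let $s_j=4^{-j-1}$. Put $\Lambda_j=\{\gamma(s_j)\}\times\ell(s_j)$ for $j$ even and $\Lambda_j=\ell(s_j)\times\{\gamma(s_j)\}$ for $j$ odd. The lines $\Lambda_{j-1}$ and $\Lambda_j$ meet at one point $q_j$, and there are no other intersections. Their union $\Lambda$ does not contain $0$. By the description of the sections, each step of a bimartingale in $Z$ from a point of $\Lambda$ takes place within one of these lines.

For $j\geq1$, let $\lambda_j=\frac12$ if $\omega_j=1$, and $\lambda_j=2^{-j}$ otherwise. Define $d_j\in\Lambda_j$ by
\begin{equation}\label{eq:split}
q_j=\lambda_jd_j+(1-\lambda_j)q_{j+1},
\end{equation}
and put $D_\omega=\{0,d_1,d_2,\dots\}$ and $q=q_1$. The coordinates of $q_j$ lie in $[0,4^{-j}]$, so $\|d_j\|_\infty\leq2^{1-j}$. Since $d_j$ depends only on $\omega_j$, i) follows. The splittings \eqref{eq:split} form the bimartingale required in iii). It avoids $D_\omega$ with probability $\prod_j(1-\lambda_j)$, which is zero exactly when $\omega\in\Omega_\infty$.

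It remains to show that this product is zero whenever $q\in D_\omega^{\#}$. A witness lies in $Z$, by Lemma~\ref{lem:basic} i), and hence in $\Lambda$. From a point of $\Lambda_j$, it stays on this line until it meets $q_j$, $q_{j+1}$ or (for $j\geq1$) $d_j$, and this happens almost surely. So its values on $\Lambda_j$ lie in the convex hull of these points.

Let $\psi:\Lambda\to\R$ be affine on each line, with
\[
\psi(q_j)=\prod_{i\geq\max(j,1)}(1-\lambda_i).
\]
By \eqref{eq:split}, $\psi(d_j)=0$. Along the witness, $\psi$ is a martingale with values in $[0,1]$ and final value $0$. Hence $\psi(q)=0$.
\end{proof}

We can now prove the main result of this section.

\begin{theorem}\label{th:star}
For $H\subset\R^m\times\R^n$, the following assertions are equivalent:

i) $H$ is a slice of $S^*$ for some finite set $S$;

ii) $H$ is a slice of $S^{\#}$ for some finite set $S$;

iii) $H$ is bounded and analytic, and $H^{\#}=H$.

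Moreover, there are a finite set $U$ of rational points and injective rational affine maps $(\theta,x)\mapsto\langle\theta,x\rangle$ and $(\theta,y)\mapsto\langle\theta,y\rangle$, depending only on $m$ and $n$, with the following property. For each analytic $H\subset[-1,1]^{m+n}$ there is $\theta$ such that, for every $x\in\R^m$,
\begin{equation}\label{eq:univ}
(U^*)_{\langle\theta,x\rangle}=(U^{\#})_{\langle\theta,x\rangle}=\{\langle\theta,y\rangle:(x,y)\in H^{\#}\}.
\end{equation}
\end{theorem}

\begin{proof}
Each of i) and ii) implies iii), by Lemma~\ref{lem:basic} ii) and v). The converse implications follow from \eqref{eq:univ} after a dilation.

Put $k=m+n$. We take the network of Theorem~\ref{th:prog} a) with both dimensions equal to $k+4$. Each factor at the node $o$ has the coordinates $(\theta,z,c,u)$, where $z=(x,y)\in\R^k$, $c\in\R$ and $u\in\R^3$. We add two nodes and the arcs $o_2\to o_1\to o$.

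The arc $o_1\to o$ carries the identity. The box of $o_1$ is the part of $\Gamma_o$ where the two $u$-coordinates form the point $q$ of Lemma~\ref{lem:chain}. The arc $o_2\to o_1$ carries the projections on $(\theta,x)$ for the first factor and on $(\theta,y)$ for the second. The box of $o_2$ is the image of $\Gamma_{o_1}$. Let $U$ be the finite set given by Theorem~\ref{th:net}, and put $\langle\theta,x\rangle=[o_2,(\theta,x)]$ and $\langle\theta,y\rangle=[o_2,(\theta,y)]$.

Let $H\subset[-1,1]^k$ be analytic. There is a compact set $L\subset[-1,1]^k\times\Omega$ such that
\[
H=\{z:(z,\omega)\in L\text{ for some }\omega\in\Omega_\infty\}.
\]
Indeed, $\Omega_\infty$ is homeomorphic to $\mathbb N^{\mathbb N}$. If $H\neq\emptyset$, it is therefore the image of a continuous map on $\Omega_\infty$, and we take the closure of the graph of this map. The set
\[
K=\Big\{\big((z,c,u),(z,c,u')\big):(z,\omega)\in L,\ c=\sum_j2\omega_j3^{-j},\ (u,u')\in D_\omega\Big\}
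\]
is compact. Choose $\theta$ for $K$ as in Theorem~\ref{th:prog} a), and let $h\in\{\#,*\}$. Then $H_o^h(\theta)=K^{\#}$.

The number $c$ determines $\omega$. By Lemma~\ref{lem:basic} iii), $K^{\#}$ is obtained from $K$ by replacing $D_\omega$ with $D_\omega^{\#}$. By \eqref{eq:one} and Lemma~\ref{lem:chain} ii), the layer $H_{o_1}^h(\theta)$ consists of the points with $(u,u')=q$, $(z,\omega)\in L$ and $\omega\in\Omega_\infty$. Its projection is $H$. Using \eqref{eq:one} again, we see that $H_{o_2}^h$ is layered and that $H_{o_2}^h(\theta)=H^{\#}$. No arc enters $o_2$, so Theorem~\ref{th:net} v) gives \eqref{eq:univ}.
\end{proof}

\begin{remark}
By Lemma~\ref{lem:basic} iv), the case $m=0$ says that the sections of the sets $S^*$, with $S$ finite, are all the bounded analytic convex sets, up to affine isomorphism. By Lemma~\ref{lem:basic} iii), the diagonal $\{(s,s):s\in V\}$ satisfies iii) for every bounded analytic $V\subset\R$. Hence there is a finite set $U$ of rational points for which neither $U^{\#}$ nor $U^*$ is Borel. The ambient dimension in our construction is large, and we have not tried to minimize it.
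\end{remark}

Although the two hulls have the same family of slices, they do not coincide on finite sets.

\begin{theorem}\label{th:diff}
There is a finite set $S$ such that $S^{\#}\neq S^*$.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{th:prog} a) to $K=D_\omega$, where $\omega=(0,0,\dots)$. We obtain a finite set $S_0$ and a product $J$ of injective affine maps such that $J^{-1}(S_0^{\#})=K^{\#}$. Let $S=S_0\cup\{J(0)\}$. Since $J(0)\in S_0^{\#}$, we have $S^{\#}=S_0^{\#}$. Hence $J(q)\notin S^{\#}$.

On the other hand, take the image under $J$ of the bimartingale of Lemma~\ref{lem:chain} iii). When it visits $J(K)\subset S_0^{\#}$, continue with a witness for $S_0^{\#}$. The limit is almost surely in $S$, so $J(q)\in S^*$.
\end{proof}

\section{Equilibrium problems with finitely generated data}

\subsection{Constraint correspondences without continuity assumptions}

We return to the approach of \cite{pat}. The fixed point property already fails on a very simple biconvex hull.

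\begin{example}\label{ex:hex}
Let $S=\{(e_i,e_j):i\neq j\}\subset\R^3\times\R^3$, where $e_1,e_2,e_3$ is the standard basis. Then $\bic S$ consists of the pairs of probability vectors with disjoint supports, and it is a closed polygonal curve with six sides. The cyclic permutation of the coordinates is a linear self-map of this set without fixed points.
\end{example}

One could still hope that constraints generated by finitely many points have some form of continuity. We call a correspondence $T:\R^m\to2^{\R^n}$ \emph{finitely generated} if
\[
T(x)=\pi\big((S^*)_{\iota(x)}\big)\quad\text{for each }x,
\]
where $S$ is finite, $\pi$ is affine, and $\iota$ is affine and injective.

\begin{theorem}\label{th:corr}
A correspondence is finitely generated if and only if it has convex values and a bounded analytic graph.
\end{theorem}

\begin{proof}
The conditions are necessary, since $S^*$ is bounded, biconvex and analytic. Conversely, the set $H=\{(x,(x,y)):y\in T(x)\}$ is bounded and analytic. By Lemma~\ref{lem:basic} iii) and iv), $H^{\#}=H$. We apply \eqref{eq:univ} to a dilation of $H$ and let $\pi$ recover $y$.
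\end{proof}

\begin{remark}
Consider the strong vector quasi-equilibrium problem of finding $x^*\in A(x^*)$ and $y^*\in F(x^*)$ such that $f(x^*,y^*,z)\subset C$ for all $z\in A(x^*)$. By Theorem~\ref{th:corr}, any convex-valued constraints with bounded Borel graphs are finitely generated. Thus finite generation in this sense cannot replace continuity in an existence theorem.

For instance, let $V$ be an analytic subset of $(-1,1)^m$, possibly empty, and let $a$ be a vertex of $[-1,1]^m$. On this cube, let $A(x)$ be the segment $[x,a]$ for $x\in V$, the set $\{-a\}$ for $x=a$, and the half-open segment $(x,a]$ otherwise. Then $A$ is finitely generated and has non-empty convex values on the cube. For $F\equiv\{0\}$ and $f\equiv\{0\}$, the set of strong solutions is $V$.
\end{remark}

\subsection{Equilibrium payoffs under long cheap talk}

We recall the model of \cite{ah03}. A \emph{finite game} has a finite set $\T$ of types, a finite set of actions for each of two players, and payoffs depending on the type and on both actions. The type is drawn according to a prior $p$ and is told only to player 1. In the \emph{silent game}, the players then choose their actions simultaneously. In the game with \emph{long cheap talk}, they first exchange costless messages, from a finite set with at least two elements, in an infinite sequence of simultaneous rounds.

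An equilibrium gives a vector $(a,\beta)\in\R^{\T}\times\R$, where $a^k$ is the payoff of type $k$ of player 1 and $\beta$ is the expected payoff of player 2. For a prior with full support, the \emph{set of equilibrium payoffs} is the set of pairs $(p\cdot a,\beta)\in\R^2$ given by the Nash equilibria of the game with long cheap talk.

For any $p$, let $\mathcal E(p)$ be the set of vectors $(a,\beta)$ given by the equilibria of the silent game, in which the types of probability zero also play best replies. Let $\mathcal E^+(p)$ be obtained from $\mathcal E(p)$ by allowing $a^k$ to be increased when $p^k=0$. The graph of $\mathcal E^+$ is closed.

\begin{theorem}[Aumann and Hart \cite{ah03}]\label{th:ah}
Let $p$ have full support. A vector $(a,\beta)$ is given by an equilibrium of the game with long cheap talk if and only if there is a bounded martingale $(p_t,a_t,\beta_t)$, starting at $(p,a,\beta)$, such that $(p_t,a_t)$ is a bimartingale and $(a_\infty,\beta_\infty)\in\mathcal E^+(p_\infty)$ almost surely.
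\end{theorem}

Our last result determines which sets arise in this way.

\begin{theorem}\label{th:game}
A set $C\subset\R^2$ is the set of equilibrium payoffs of a finite game with long cheap talk if and only if it is non-empty, bounded, convex and analytic.

Moreover, there is one finite game with rational payoffs such that every analytic convex set $C$ with $0\in C\subset[-1,1]^2$ is its set of equilibrium payoffs for a suitable prior with full support.
\end{theorem}

\begin{proof}
The set of equilibrium payoffs is bounded, and it contains the payoffs of the silent equilibria. It is convex, since two martingales as in Theorem~\ref{th:ah} can be joined by a first step which keeps $p$ fixed. It is analytic by the proof of Lemma~\ref{lem:basic} v), in which $\beta_t$ is an additional coordinate.

For the converse, it is enough to prove the last assertion, since the payoffs can be translated and multiplied by a positive number.

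\emph{Step 1. The types.} Let $U=\{(x_l,y_l):l=1,\dots,N\}\subset\X\times\Y$ be the set of Theorem~\ref{th:star} for $m=0$ and $n=2$. Let $\mu:\Y\to\R$ be the sum of the masses, so that $\mu(y_l)=1$. Let $L=(L_1,L_2):\Y\to\R^2$ be the coordinate projection for which $L\langle\theta,c\rangle=c$.

We take $\T=\T_1\sqcup\T_2$, with $|\T_1|=\dim\X+1$ and $|\T_2|=\dim\Y+1$. Choose an injective rational affine map $\mathbf p:\X\to\R^{\T}$ whose coordinates in $\T_2$ are constant and such that each $p_{(l)}=\mathbf p(x_l)$ is a probability vector with full support.

Define an injective linear map $\mathbf a:\Y\to\R^{\T}$ as follows. Its coordinates in $\T_1$ vanish. All but one of its coordinates in $\T_2$ are the coordinates of $y$. The remaining one is chosen so that
\begin{equation}\label{eq:pa}
\mathbf p(x)\cdot\mathbf a(y)=L_1(y)\quad\text{for all }x,y.
\end{equation}
Put $a_{(l)}=\mathbf a(y_l)$ and $\beta_{(l)}=L_2(y_l)$. Let $M$ be an integer larger than all the numbers $|a_{(l)}^k|$ and $|\beta_{(l)}|$.

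\emph{Step 2. The silent game.} Player 1 has the actions $0$, $l$ and $\bar l$, and player 2 has the actions $0$, $l$ and $(l,k)$, where $1\leq l\leq N$ and $k\in\T$. Each action has a \emph{partner} among the actions of the opponent. When the type is $\kappa$, the payoffs are:
\[
\begin{array}{c|c|c|c|c}
\text{player}&\text{action}&\text{partner}&\text{against the partner}&\text{otherwise}\\\hline
1\text{ or }2&0&0&0&-M\\
1&\bar l&l&a_{(l)}^\kappa&-M-1\\
1&l&l&a_{(l)}^\kappa&-M-2\\
2&(l,k)&l&\beta_{(l)}+1_{\{\kappa=k\}}-p_{(l)}^k&-M-1\\
2&l&l&\beta_{(l)}&-M-2
\end{array}
\]
Consider an equilibrium at any prior $p$, and let $i$ be the random action of player 1. Suppose that player 2 uses some action $l\in\{1,\dots,N\}$ with positive probability. Comparing it with $(l,k)$, we obtain
\[
\mathbb P(i=l,\kappa=k)-p_{(l)}^k\,\mathbb P(i=l)+\mathbb P(i\neq l)\leq0\quad\text{for each }k.
\]
Summing over $k$ gives $\mathbb P(i=l)=1$, and then $p=p_{(l)}$. Since player 1 does not prefer $\bar l$ to $l$, player 2 uses $l$ with probability one. The payoffs are $(a_{(l)},\beta_{(l)})$.

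If player 2 uses none of these actions, then $0$ is the only best reply of each type, and so player 2 also plays $0$. Conversely, $(0,0)$ is an equilibrium at every prior, and $(l,l)$ is an equilibrium at $p_{(l)}$. Hence the graph of $\mathcal E^+$ is
\begin{equation}\label{eq:graph}
\{(p_{(l)},a_{(l)},\beta_{(l)}):1\leq l\leq N\}\cup\{(p,a,0):a\geq0,\ p\cdot a=0\}.
\end{equation}

\emph{Step 3. The prior.} Let $C$ be analytic and convex, with $0\in C\subset[-1,1]^2$. By \eqref{eq:univ} and Lemma~\ref{lem:basic} iv), there are $\theta$ and $\bar x\in\X$ such that
\[
(U^*)_{\bar x}=\{\langle\theta,c\rangle:c\in C\}.
\]
This section is non-empty, so $\bar x$ is a convex combination of the points $x_l$. Thus $p_0=\mathbf p(\bar x)$ is a prior with full support.

For $c\in C$, we apply the map $(x,y)\mapsto(\mathbf p(x),\mathbf a(y),L_2(y))$ to a witness for $(\bar x,\langle\theta,c\rangle)$. By Theorem~\ref{th:ah} and \eqref{eq:pa}, $c$ is an equilibrium payoff.

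Conversely, let $(p_t,a_t,\beta_t)$ be a martingale as in Theorem~\ref{th:ah}, with initial prior $p_0$. The martingale $(p_t-p_0)\cdot a_t$ starts at zero. By \eqref{eq:pa}, its limit is zero on the first part of \eqref{eq:graph}. On the second part, its limit is $-p_0\cdot a_\infty\leq0$. Hence $a_\infty=0$ almost surely on the second part.

It follows that $a_t=\mathbf a(\eta_t)$ and $\beta_t=L_2(\eta_t)$, where $\eta_t$ is a martingale in $\Y$ whose limit is either $0$, or a point $y_l$ with $p_\infty=p_{(l)}$. The pair of expected payoffs is $L(\eta_0)$, and $s=\mu(\eta_0)$ is the probability that $\eta_\infty\neq0$. If $s=0$, the payoff is $0\in C$. Otherwise, let $\mathbf r$ be an affine left inverse of $\mathbf p$. We apply Lemma~\ref{lem:cond} to the bimartingale
\[
\big((1,\mathbf r(p_t)),\ s^{-1}(\mu(\eta_t),\eta_t)\big)
\]
and obtain $(\bar x,\eta_0/s)\in U^*$. Hence $\eta_0=s\langle\theta,c\rangle$ for some $c\in C$, and the payoff is $sc\in C$.
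\end{proof}

\begin{remark}
Theorem~\ref{th:game} is the counterpart, for long cheap talk, of the characterizations in \cite{lsv}. The closed disc and the open disc are sets of equilibrium payoffs of finite games. So is the union of the open disc with an analytic non-Borel subset of its boundary.
\end{remark}

\begin{remark}
The same game can be built from the set $S$ of Theorem~\ref{th:diff}, with $L=0$. Let $(x,y)\in S^*\setminus S^{\#}$. Then $(\mathbf a(y),0)$ is given by an equilibrium at the prior $\mathbf p(x)$. No martingale for this vector visits the graph of $\mathcal E^+$ almost surely. Otherwise, we could stop it at the first visit, and Step 3, with $s=1$, would give $(x,y)\in S^{\#}$. Thus Theorem~\ref{th:ah} becomes false if its martingales are required to stop after an almost surely finite time.
\end{remark}

\end{document}
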